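# On the Exact Worst-Case Rate of the Super Halley Family and the Limits of Its Acceleration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barrada, Benkhouya, Lahmer and Chana introduced a family (Bp) of third-order methods that starts from the super-Halley method and, under a monotonicity hypothesis, becomes faster as p grows. We determine how much can be gained in the worst case. Their hypotheses hold for all p exactly when, after normalization, f′ > 0, f″ > 0 and f‴ ≤ 0 between the root and the starting point. On this class we find the worst-case error of every (Bp) after n steps, up to a constant factor. Its geometric rate decreases from about 0.2902 only to 0.28197…, an explicit algebraic number. No deterministic method that never crosses the root has a smaller rate, even with unlimited memory and all derivatives. For such methods, the asymptotic worst-case saving over super-Halley is below 2.3% of the iterations. Deterministic methods that may cross the root cannot have a rate below 1/5. For every k ≥ 2, we also find the optimal rate of deterministic noncrossing methods when the derivatives of orders 2 to k+1 alternate in sign.**

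***Index Terms*—Nonlinear equations, Super Halley's method, Euler's method, Global convergence, Worst-case rate, Lower bounds**

## I. Introduction

A simple root α of a scalar equation $f(x)=0$ is usually computed by an iteration $x_{n+1}=F(x_n)$. Many classical iteration functions have the form [1], [2]

$$F_V(x)=x-V(L_f(x))\,u(x),\qquad u=\frac{f}{f'},\qquad L_f=\frac{ff''}{f'^2}. \tag{1}$$

Newton's method has the weight $V=1$. Among third-order methods, Chebyshev's has $V=1+L/2$ and Halley's has $V=2/(2-L)$. The super-Halley method [3] and Euler's method [4] have, respectively,

$$V_0(L)=\frac{2-L}{2(1-L)},\qquad V_\infty(L)=\frac{2}{1+\sqrt{1-2L}}.$$

Barrada et al. [5] proposed the family (Bp) given by

$$V_{p+1}(L)=1+\frac L2V_p(L)^2,\qquad p=0,1,2,\dots \tag{2}$$

Write $F_p$ for its iteration functions. They assume that $f'$ and $f''$ do not vanish, that $0\le L_f<1$, and that the $F_p$ are increasing. They prove that the iterates converge monotonically and that raising $p$ brings them closer to the root. They conclude that large $p$ can give a large gain in speed.

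Other conditions for monotone convergence are given in [3], [4], [6]. In particular, Melman [4] treats Euler's method when $f'f'''\le0$. These convergence criteria do not determine the worst-case number of steps.

Worst-case questions have been studied in other settings. Gross and Johnson [7] consider minimax search for the zero of a convex function from its values. Newton's method eventually gains one bit per step on strongly connected positive polynomial systems [8]. Rubbens et al. [9] estimate the exact performance of second-order methods on univariate classes defined by Lipschitz or self-concordance bounds. Wang, Chen and Xia [10] find minimax rates for first-order root finding on concave functions whose slopes lie between fixed nonzero constants. Those rates are superlinear, with constants that depend on the slope bounds. The hypotheses of [5] contain no such bounds.

In this paper, we identify the class on which the hypotheses of [5] hold for all $p$ (Theorem 1). We compute the exact worst-case rate on this class of each method above (Theorem 2). We then prove lower bounds for all deterministic methods, which are sharp for those that never cross the root (Theorems 3 and 4).

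Quadratic equations are misleading here. On $x^2=0$, the error ratio of (Bp) tends to zero as $p\to\infty$. The hardest equations are instead smoothed self-similar splines, and on these the whole family performs almost like its first member.

## II. Derivation of the class of equations

When $f''\ne0$, the function $L_f$ changes sign at α. We therefore read the hypotheses of [5] on the interval between α and $x_0$. Iteration (1) is invariant under affine changes of $x$ and under multiplication of $f$ by a constant. So we may suppose that $x_0=1$, that $0\le\alpha<1$, and that $f',f''>0$ on $[\alpha,1]$.

For $k\ge2$, let $\mathcal C_k$ be the set of $f\in C^\infty(\mathbb R)$ with a root $\alpha\in[0,1)$ such that, on $[\alpha,1]$,

$$f'>0,\qquad f''>0,\qquad (-1)^if^{(i)}\ge0\quad(3\le i\le k+1).$$

Our main class is $\mathcal C_2$.

**Lemma 1.** *For $0<L<1$, the sequence $V_p(L)$ is strictly increasing in $p$. It tends to infinity if $L>1/2$, and it converges uniformly to $V_\infty$ on $[0,1/2]$. Each $V_p$ is nondecreasing on $[0,1/2]$.*

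*Proof:* As in [5], $V_1-V_0=L^3/(8(1-L)^2)>0$, and the first claim follows by induction. The map $v\mapsto1+Lv^2/2$ has no fixed point if $L>1/2$. If $0<L\le1/2$, its fixed points are $V_\infty\le2$ and a number at least 2. Since $V_0\le3/2$ and $V_0<V_1$, we have $V_0<V_\infty$, so $V_p\uparrow V_\infty$. The convergence is uniform by Dini's theorem. The last claim follows from (2) by induction. ■

**Theorem 1.** *Let $f$ be smooth, with $f(\alpha)=0$ and $f',f''>0$ on $[\alpha,1]$. The following conditions on $[\alpha,1]$ are equivalent:*

*(a) $L_f<1$ and every $F_p$ is nondecreasing;*

*(b) $f'''\le0$.*

*When they hold, for $\alpha<x\le1$,*

$$0<L_f(x)<\tfrac12,\qquad F_\infty(x)\ge\alpha,\qquad u(x)\le x-\alpha\le2u(x). \tag{3}$$

*Proof:* Put $\Delta=f'^2-2ff''$. Then $\Delta(\alpha)>0$ and $\Delta'=-2ff'''$.

Assume (b). Then $\Delta>0$, so $L=L_f<1/2$. Since $u'=1-L$ and $uL'=L(1-2L)+u^2f'''/f'$, we obtain

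$$F_p'\ge G_p(L):=1-(1-L)V_p(L)-L(1-2L)V_p'(L).$$

Substitution of $V_0$ and of (2) gives

$$G_0=\frac{L^3}{2(1-L)^2},\qquad G_{p+1}=L(V_{p+1}-V_p)+LV_pG_p.$$

Thus $G_p\ge0$, which proves (a). Moreover $F_\infty=\lim F_p\ge\alpha$ and $1/2<u'\le1$, which proves (3).

Assume (a). Since $F_p(x)\ge\alpha$, the sequence $V_p(L_f(x))$ is bounded. By Lemma 1, $L_f\le1/2$ and $F_\infty=\lim F_p$ is nondecreasing. Euler's iterate satisfies

$$f+f'\cdot(F_\infty-x)+\tfrac12f''\cdot(F_\infty-x)^2=0.$$

Where $\Delta>0$, differentiation gives $2\sqrt\Delta\,F_\infty'=-f'''\cdot(F_\infty-x)^2$. Hence $f'''\le0$ and $\Delta'\ge0$ up to the first zero of Δ. There can be no such zero, and (b) follows. ■

## III. Analysis of convergence

Call a weight $V$ *admissible* if it is continuous and nondecreasing on $[0,1/2]$ and $1\le V\le V_\infty$. All the weights in Section I are admissible. By (3), their iterates stay in $[\alpha,1]$ when $f\in\mathcal C_2$.

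### A. A sharp inequality for one step

For $1\le v\le2$ and $0\le L\le1/2$, let $Q(v,L)$ be the nonnegative solution $q$ of

$$q(q+v-1)=\tfrac12Lv(2-v). \tag{4}$$

Explicitly,

$$Q(v,L)=\tfrac12\left[\sqrt{2L+(1-2L)(v-1)^2}-(v-1)\right].$$

By (4), $Q$ is strictly decreasing in $v$ when $L>0$, and $Q\le\sqrt{L/2}\le1/2$.

**Lemma 2.** *Let $f\in\mathcal C_2$, $x\le1$ and $1\le v\le2$. If $x>x^+=x-vu(x)>\alpha$, then*

$$u(x^+)\le Q(v,L_f(x^+))\,u(x).$$

*Proof:* Put $h=x-x^+$ and $g(t)=f(x^++t)$, so that $hg'(h)=vg(h)$. The polynomial $K(t)=h(h-t)-v(h-t)^2/2$ is nonnegative on $[0,h]$. Integration by parts gives

$$0\ge\int_0^hKg'''\,dt=vg(0)+(v-1)hg'(0)-\left(1-\frac v2\right)h^2g''(0).$$

Multiply by $vg(0)/(hg'(0))^2$. With $q=u(x^+)/u(x)=vg(0)/(hg'(0))$, the result is $q(q+v-1)\le L_f(x^+)v(2-v)/2$. ■

### B. The exact worst-case rate

**Theorem 2.** *Let $V$ be admissible and put*

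$$\rho=\rho(V)=\max_{0\le L\le1/2}Q(V(L),L). \tag{5}$$

*For every $n\ge1$, the iterates of $F_V$ from $x_0=1$ satisfy*

$$\rho^n\le\sup_{f\in\mathcal C_2}(x_n-\alpha)\le\tfrac12\rho^{\,n-2}.$$

*Proof:* We begin with the upper bound. For $0<L<1/2$ and $1\le v<2$, differentiation of (4) gives

$$\eta(v,L):=L\,\frac{\partial\log Q}{\partial L}=\frac{Q+v-1}{2Q+v-1}\in[\tfrac12,1].$$

This is an increasing function of $(v-1)/Q$, and hence of $v$. Define

$$\Phi(L)=\exp\int_L^{1/2}\eta(V(t),t)\frac{dt}t,\qquad\text{so that}\qquad1\le\Phi(L)\le\frac1{2L}.$$

Since $V$ is nondecreasing, for $L,M\in(0,1/2)$ in either order,

$$\log\frac{Q(V(L),M)}{Q(V(L),L)}=\int_L^M\eta(V(L),t)\frac{dt}t\le\int_L^M\eta(V(t),t)\frac{dt}t=\log\frac{\Phi(L)}{\Phi(M)}.$$

We may suppose that $x_n>\alpha$. Write $u_j=u(x_j)$, $L_j=L_f(x_j)$ and $q_j=u_{j+1}/u_j$. Lemma 2 now gives

$$u_{j+1}\Phi(L_{j+1})\le\rho\,u_j\Phi(L_j),\qquad j<n. \tag{6}$$

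Note that $u_0\le1$. If all $q_j\le\rho$, then $u_n\le\rho^n\le\rho^{n-2}/4$. Otherwise, let $j$ be the first index with $q_j>\rho$. Lemma 2 gives $L_{j+1}\ge2q_j^2$, so

$$u_{j+1}\Phi(L_{j+1})\le\frac{\rho^jq_j}{4q_j^2}\le\frac{\rho^{j-1}}4.$$

Applying (6) to the remaining steps again gives $u_n\le\rho^{n-2}/4$. The upper bound follows from (3).

For the lower bound, fix $0<L<1/2$ and $V(L)<v<2$. Put

$$q=Q(v,L),\qquad\beta=1+\frac{Lv}q,\qquad d_j=\frac{(1-q)q^j}{v}.$$

On $[q^j,q^{j-1})$, for $j\ge0$, define

$$s(x)=\beta^{-j}\left[d_j+(x-q^j)+\frac{L}{2d_j}(x-q^j)^2\right].$$

This interval has length $vd_j/q$. The choice of β makes $s'$ continuous. Continuity of $s$ is the identity $1+v/q+Lv^2/(2q^2)=\beta/q$, which is (4). Both $s$ and $s'$ tend to zero as $x\downarrow0$.

On the $j$th interval, $s''$ is proportional to $(q+Lv)^{-j}$. If the positive number $1-Lv$ is substituted for $q$ in (4), the left side exceeds the right by $v(1-2L)(1-Lv/2)>0$. Hence $q+Lv<1$, and $s''$ is nonincreasing in $x$.

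Using right derivatives, $s$ has $u(q^j)=d_j$ and $L_s(q^j)=L$. Therefore

$$F_V(q^j)=q^j-V(L)d_j>q^{j+1}. \tag{7}$$

Let $\psi(x)$ be an average of $s''$ over $[x+\varepsilon,x+2\varepsilon]$, formed by convolution with a smooth nonnegative kernel. Set

$$f(x)=\varepsilon x+\int_0^x(x-t)\psi(t)\,dt$$

near $[0,1]$, and extend $f$ smoothly. Then $f\in\mathcal C_2$ and $\alpha=0$. As $\varepsilon\to0$, the values of $f,f',f''$ at each $q^j$ tend to the right-hand values for $s$, by dominated convergence. Thus, for small ε, the inequalities $F_V(q^j)>q^{j+1}$ of (7) hold for $f$ when $j<n$.

Put $z_n=q^n$. Since $F_V(0)=0$, the intermediate value theorem gives, for $j=n-1,\dots,0$, points $z_j\in(0,q^j]$ with $F_V(z_j)=z_{j+1}$. The function $x\mapsto f(z_0x)$ belongs to $\mathcal C_2$, and its $n$th error is $z_n/z_0\ge q^n$. Let $v\downarrow V(L)$ and take the supremum over $L$. ■

The hard function depends on $n$, so Theorem 2 is consistent with cubic convergence on each fixed equation. It shows that $\log(1/\varepsilon)/\log(1/\rho)+O(1)$ steps are necessary and sufficient to guarantee an error of at most ε.

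### C. Application to the sequences (Bp)

**Corollary 1.** *The rates $\rho_p=\rho(V_p)$ decrease strictly, from $\rho_0<0.2902$ to the limit*

$$\rho_\infty=\rho(V_\infty)=\frac{1+2\sqrt2-\sqrt{5+4\sqrt2}}2=0.28197\ldots$$

*Proof:* Strict decrease and convergence follow from Lemma 1 and (5). Put $w=V(L)-1$. For $0<q\le1/2$, we have $\rho(V)\ge q$ if and only if $q(q+w)\le L(1-w^2)/2$ for some $L$.

For Euler's method, $L=2w/(1+w)^2$ with $0\le w\le1$. The condition becomes

$$(1+q)w^2-(1-q-q^2)w+q^2\le0.$$

After division by $w$, the left side is smallest at $w=q/\sqrt{1+q}$. So the condition can be met exactly when $2q\sqrt{1+q}\le1-q-q^2$, that is, when $q+\sqrt{1+q}\le\sqrt2$. Equality gives $\rho_\infty$.

For the super-Halley method, $L=2w/(1+2w)$, and the condition becomes

$$w^3+2qw^2-(1-q-2q^2)w+q^2\le0.$$

For $q=0.2902$, the minimum of this cubic on $w\ge0$ is at $w=0.2733\ldots$ and exceeds $2\cdot10^{-5}$. ■

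## IV. Principal limitation on acceleration

We now leave the form (1). A *method* evaluates $f$, and any number of its derivatives, at $x_0=1,x_1,\dots,x_{n-1}$, and returns $x_n$. Each point may be any deterministic function of $n$ and the earlier data. Every evaluation point of a multipoint scheme counts as a step.

A method is *one-sided on* $\mathcal C_k$ if $x_j\ge\alpha$ for all $j\le n$ and all $f\in\mathcal C_k$. The *Taylor method* of degree $k$ moves from $x_j$ to the nearest zero, on its left, of the Taylor polynomial of degree $k$ at $x_j$, and stays at α if it reaches it. For $k=2$ this is Euler's method.

### A. Methods that do not cross the root

For $0<q<1$ and $q^2<\mu<q$, put

$$D_k(q,\mu)=\sum_{i=0}^k(-1)^i\binom ki\frac{q^{2i}}{\mu-q^i},$$

and define

$$r_k=\sup\{q:\ D_k(q,\mu)\le0\text{ for some }\mu\in(q^2,q)\}.$$

These quantities come from the spline

$$s(x)=\sum_{j\in\mathbb Z}\mu^j\varphi(x/q^j),\qquad\varphi(x)=(1-x)_+^k-1+kx. \tag{8}$$

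The series converges for $x\ge0$ because $0\le\varphi(x)\le\min\{kx,\binom k2x^2\}$, and $s(qx)=\mu s(x)$. Summing geometric series shows that, on $[1,1/q]$, $s$ equals

$$P(x)=\sum_{i=0}^k(-1)^i\binom ki\frac{q^ix^i}{\mu-q^i}.$$

In particular,

$$P(q)=D_k(q,\mu),\qquad\mu P(x/q)=P(x)+(1-x)^k. \tag{9}$$

For a nonnegative vector $\gamma=(\gamma_2,\dots,\gamma_k)$, put $S(\gamma)=\sum_i(i-1)\gamma_i$. We write $\gamma\to\gamma^+$, with ratios $q,\mu>0$, if

$$\frac\mu q\Big(1+\sum_i\gamma_i^+\Big)+S(\gamma)+k\mu\le1, \tag{10}$$

$$q^i\left[\binom ki+\frac1\mu\sum_{l=i}^k\binom li\gamma_l\right]\le\gamma_i^+,\qquad2\le i\le k. \tag{11}$$

These inequalities will describe one Taylor step. For $k=1$, (10) reduces to Radzik's inequality for Newton's method [11], [12, Lemma 3.1].

**Lemma 3.**

*(a) If $\gamma^1\to\dots\to\gamma^N\to\gamma^1$ with ratios $(q_j,\mu_j)$, then $q_1\cdots q_N\le r_k^N$.*

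*(b) If $0<q<r_k$, then $D_k(q,\mu)<0$ for some $\mu\in(q^2,q)$.*

*(c) We have $0<r_k\le1/k$, and $kr_k\to1$ as $k\to\infty$.*

*Proof:* Fix $q^2<\mu<q$ and write

$$P(1-t)=a-bt+\sum_{i=2}^kc_it^i,\qquad h=1-q,\qquad\gamma_i^*=\mu c_ih^{i-k},\qquad B=\mu bh^{1-k}.$$

Expand the second identity in (9) at $x=q-t$. The coefficients of $t^i$, $i\ge2$, show that (11) is an equality for $\gamma=\gamma^+=\gamma^*$. The constant and linear coefficients, together with $P(q)=D_k$, give

$$B=1+\sum\gamma_i^*+(1-\mu)h^{-k}D_k,\qquad(1-\mu/q)B=\sum i\gamma_i^*+k\mu.$$

Let Ψ be the left side of (10) at $\gamma=\gamma^+=\gamma^*$. Eliminating $B$ gives

$$\Psi-1=(1-\mu)(1-\mu/q)h^{-k}D_k(q,\mu). \tag{12}$$

(a) First suppose that $\gamma\to\gamma$ with ratios $(q,\mu)$. Then (11) is the triangular system

$$\Big(1-\frac{q^i}\mu\Big)\gamma_i\ge\binom kiq^i+\frac{q^i}\mu\sum_{l>i}\binom li\gamma_l. \tag{13}$$

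It forces $\mu>q^2$, while (10) forces $\mu<q$. Descending induction gives $\gamma_i\ge\gamma_i^*$, so $\Psi\le1$. By (12), $q\le r_k$.

In a general closed chain, all entries are positive by (11). Divide (11) by $\gamma_i^+$. Each constraint then bounds by 1 a sum of monomials with positive coefficients. Such a constraint is convex in the logarithms of the variables, as in geometric programming [13]. So the geometric means over the $N$ links also satisfy (10) and (11). Since the chain is closed, γ and $\gamma^+$ have the same mean. The first case now gives $(q_1\cdots q_N)^{1/N}\le r_k$.

(b) The vector $\gamma^*$ solves (13) with equality. Hence, for fixed $\mu/q$, both $\gamma^*$ and Ψ increase strictly with $q$. Start from a pair with $D_k\le0$, decrease $q$ with $\mu/q$ fixed, and apply (12).

(c) By (8),

$$D_k=\sum_{j\ge1}\mu^{-j}\varphi(q^{j+1})+\frac{kq}{1-\mu/q}-\frac1{1-\mu},$$

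where the series lies between 0 and $\binom k2q^4/(\mu-q^2)$. Thus $D_k\le0$ implies $kq<1$. Now take $\mu=q^{3/2}$. For fixed $k$, $D_k\to-1$ as $q\to0$. For $q=c/k$ with $0<c<1$, $D_k\to c-1$ as $k\to\infty$. ■

**Theorem 3.** *Let $k\ge2$. Every method that is one-sided on $\mathcal C_k$ satisfies*

$$\sup_{f\in\mathcal C_k}(x_n-\alpha)\ge r_k^n.$$

*The Taylor method of degree $k$ is one-sided and satisfies $x_n-\alpha\le M_kr_k^n$ on $\mathcal C_k$, where $M_k$ depends only on $k$. Moreover $r_2=\rho_\infty$.*

*Proof:* For the lower bound, fix $0<q<r_k$ and choose μ by Lemma 3(b). Let $\varphi_\varepsilon(x)=\int\varphi(x/t)\omega(t)\,dt$, where ω is a smooth probability density supported in $[1-\varepsilon,1]$ and $\varepsilon<1-q$. For $m\ge1$, the function

$$f(x)=\varepsilon x+\sum_{|j|\le m}\mu^j\varphi_\varepsilon(x/q^j)$$

belongs to $\mathcal C_k$, with $\alpha=0$. Just to the right of $q^j$, it equals a polynomial $P_j$ of degree at most $k$. If $m$ is large and then ε is small, $P_j(q^{j+1})$ is close to $\mu^jD_k(q,\mu)$, and so is negative, for $0\le j<n$.

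Let $f_j$ equal $f$ on $[q^j,\infty)$ and $P_j$ on $(-\infty,q^j]$. It is smooth, and its derivatives of orders 2 to $k+1$ have the required signs on $(-\infty,1]$. It is convex there, negative at $q^{j+1}$ and positive at $q^j$. Therefore $f_j\in\mathcal C_k$, with a root greater than $q^{j+1}$.

Run the method on $f$. If $x_0,\dots,x_j\ge q^j$, it has received the same data as on $f_j$. Being one-sided, it must choose $x_{j+1}>q^{j+1}$. By induction $x_n\ge q^n$, and we let $q\uparrow r_k$.

For the upper bound, let $f\in\mathcal C_k$ and $\alpha<x_j\le1$. For $0\le t\le x_j-\alpha$, Taylor's formula reads

$$f(x_j-t)=a-bt+\sum_{i=2}^kc_it^i+R(t),\qquad R(t)=\int_0^t(t-\tau)^k\nu(\tau)\,d\tau,$$

with $a,b>0$, $c_i\ge0$ and $\nu\ge0$. The first positive zero $h=h_j$ of the polynomial part therefore exists, and by (3),

$$\tfrac12(x_j-\alpha)\le u(x_j)\le h_j\le x_j-\alpha. \tag{14}$$

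So the method is one-sided, and we may suppose that $x_n>\alpha$.

Define $\gamma^j$ by $\gamma_i^j=c_ih^i/a$. Then $bh/a=1+\sum_i\gamma_i^j$. The polynomial has nonpositive slope at $h$, so $S(\gamma^j)\le1$. Mark the data at $x_{j+1}$ by $+$, and put $q_j=h^+/h$ and $\mu_j=a^+/a$. By (14), $q_j\le1$.

We have $a^+=R(h)$, and the integral formula gives $R^{(i)}(h)/i!\ge\binom kia^+/h^i$ for $1\le i\le k$. Hence

$$b^+\le b-\sum ic_ih^{i-1}-\frac{ka^+}h,\qquad c_i^+\ge\sum_{l\ge i}\binom lic_lh^{l-i}+\binom ki\frac{a^+}{h^i}.$$

Multiplied by $h/a$ and by $(h^+)^i/a^+$, these are (10) and (11). Thus $\gamma^j\to\gamma^{j+1}$ with ratios $(q_j,\mu_j)$.

It remains to close the chain at a bounded cost. Put $r=r_k$. If at most one of $q_0,\dots,q_{n-1}$ exceeds $r$, their product is at most $r^{n-1}$. Otherwise, let $\ell<m$ be the first and last such indices.

By (11), all entries of $\gamma^{\ell+1}$ are at least $r^k$. At step $m$, (11) with $i=2$ gives $r^2S(\gamma^m)\le\mu_m\gamma_2^{m+1}\le\mu_m$. Then (10) gives $S(\gamma^m)\le1/(1+kr^2)<1$. All entries of $\gamma^m$ and $\gamma^{\ell+1}$ are at most 1. Substitution in (10) and (11) now shows that

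$$\gamma^m\to\gamma^{\ell+1}\quad\text{with ratios }(\delta^2,\delta^3),$$

for a small $\delta\in(0,1)$ depending only on $k$. Lemma 3(a) gives $\delta^2\prod_{\ell<j<m}q_j\le r^{m-\ell}$. In both cases, therefore,

$$x_n-\alpha\le2h_n\le2\prod_{j<n}q_j\le2\delta^{-2}r^{n-1}.$$

Finally, comparison with Theorem 2 for Euler's method gives $r_2=\rho_\infty$. ■

Since $\log\rho_0/\log\rho_\infty>0.977$, no one-sided method on $\mathcal C_2$ saves as much as 2.3% of the worst-case number of super-Halley steps as the tolerance tends to zero.

### B. Methods that may cross the root

We use a nested-interval adversary, a standard device for such lower bounds [14]. The next lemma splits an interval while preserving the sign conditions.

Call a polynomial $P$ of degree at most $k$ a *profile* if $P(1)=0$, $P'(1)=-1$, $P''(0)>0$ and $P^{(i)}(0)\ge0$ for $i\ge3$. An example is $P_*(t)=(t-1)(t-6)/5$. We consider two sets of parameters:

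- (A) $k=2$, $\mathcal P=\{P_*\}$, $\sigma=1/5$, $T=17/12$, $t_1=5/6$, $t_2=17/15$.
- (B) $k\ge2$, $\mathcal P$ is the set of profiles with $P''\le1$ on $[0,2]$, $\sigma=1/(10k)$, $T=2$, $t_1=1$, $t_2=1+3\sigma$.

In both cases, $[t_1,t_1+\sigma T]$ and $[t_2,t_2+\sigma T]$ are disjoint subintervals of $[0,T]$.

**Lemma 4.** *In either case, let $P\in\mathcal P$ and $i\in\{1,2\}$. There is a smooth $\omega\ge0$, supported in $(0,t_i)$, such that*

$$\widetilde P(t)=P(t)+\int(t-\tau)^k\omega(\tau)\,d\tau$$

*has the property that $t\mapsto\widetilde P(t_i+\sigma t)$ is a positive multiple of an element of $\mathcal P$.*

*Proof:* Put $A=t_i+\sigma$.

In case (A), $A$ is $31/30$ or $4/3$. We need $\widetilde P$ to be a positive multiple of $H(t)=(t-A)(t-A-1)$. Consider

$$\frac{H'}H-\frac{P'}P=\frac1{1-t}+\frac1{6-t}-\frac1{A-t}-\frac1{A+1-t}.$$

At $t=0$ this is at most $7/6-33/28<0$. For $i=1$ it is positive at $t=5/6$, and for $i=2$ it tends to $+\infty$ as $t\uparrow1$. So it vanishes at some $\tau_0\in(0,\min\{t_i,1\})$.

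For $\lambda=P(\tau_0)/H(\tau_0)>0$ we obtain $\lambda H-P=m(t-\tau_0)^2$, and evaluation at $t=1$ shows that $m>0$. Since $H(\tau_0)>0$, a small increase of λ changes this difference into $m_1((t-\tau_1)^2+\delta^2)$, with $m_1>0$, $\tau_1$ near $\tau_0$, and small $\delta>0$. Take for ω a narrow smooth bump of mass $m_1$, mean $\tau_1$ and variance $\delta^2$.

In case (B), $-1\le P'\le-1+4\sigma\le-0.8$ on $[1,A]$, so $-4\sigma\le P(A)<0$. First take $\widetilde P(t)=P(t)-P(A)(t/A)^k$. Then $\widetilde P(A)=0$ and

$$\widetilde P'(A)\le-0.8+4k\sigma=-0.4.$$

On $[0,A+\sigma]$ we also have

$$\sigma\widetilde P''\le\sigma+4\sigma^2k^2(1+\sigma)^k<0.1.$$

Thus $\widetilde P(t_i+\sigma t)/(\sigma|\widetilde P'(A)|)$ is a profile whose second derivative is at most $1/4$ on $[0,2]$. Now replace $t^k$ by a smooth average of $(t-\tau)^k$ over small positive τ, and adjust its coefficient to keep the zero at $A$. By continuity, the resulting profile lies in $\mathcal P$. ■

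**Theorem 4.** *Every method, one-sided or not, satisfies*

$$\sup_{f\in\mathcal C_2}|x_n-\alpha|\ge\tfrac19\,5^{-n},\qquad\sup_{f\in\mathcal C_k}|x_n-\alpha|\ge(10k)^{-n-1}\quad(k\ge2).$$

*This remains true if $f$ is also required to be strictly increasing on $\mathbb R$.*

*Proof:* We maintain an interval $I=[y-hT,y]$ and a function $g\in\mathcal C_k$ such that $g(y-ht)=\lambda P(t)$ for $t\ge0$, with $\lambda>0$ and $P\in\mathcal P$. Initially $I=[0,1]$ and $g(x)=P_*(T(1-x))$.

Lemma 4 provides two successors. For $i=1$ or $2$, add $\lambda\int(t-\tau)_+^k\omega(\tau)\,d\tau$ to $g$, where $t=(y-x)/h$, and replace $(y,h)$ by $(y-ht_i,\sigma h)$. This leaves $g$ unchanged to the right of the old $y$ and preserves the signs of the derivatives of orders 2 to $k+1$. The slope at the new root is positive, so by convexity the new function lies in $\mathcal C_k$.

When the method asks for data at a point, pass to a successor whose interval does not contain that point. Answer with the new $g$ if the point lies to the right of this interval, and with the function $x-2$ if it lies to the left.

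After $n$ answers, $h=\sigma^n/T$ and $I$ contains no evaluation point. Consider $g$ and its second successor. Their roots are interior to $I$ and differ by $(t_2+\sigma-1)\sigma^n/T$. Modify each function to the left of its root so that it is smooth, strictly increasing, and equal to $x-2$ to the left of $I$.

Both modified functions belong to $\mathcal C_k$, increase strictly on $\mathbb R$, and agree with all the answers. On one of them, the error is at least half the distance between the roots. This is $(2/17)5^{-n}$ in case (A) and $\sigma^{n+1}$ in case (B). ■

Since $\log(1/\rho_0)/\log5>0.76$, every method asymptotically needs more than 76% as many evaluation points as the super-Halley method in the worst case on $\mathcal C_2$. On $\mathcal C_k$, the asymptotic count of the Taylor method is within a factor $\log(10k)/\log k$ of the best possible, and this factor tends to 1 as $k\to\infty$.

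## V. Numerical results

Table I gives rounded values of (5). The second column is the classical error ratio $1-V(1/2)/2$ at the double root of $x^2$. The last column is $\log10/\log(1/\rho)$.

Table I: Worst-case rates on $\mathcal C_2$.

| Method | Ratio on $x^2$ | Worst-case rate ρ | Steps per decimal digit |
|---|---|---|---|
| Newton | 0.5000 | 0.5000 | 3.322 |
| Chebyshev | 0.3750 | 0.3750 | 2.348 |
| Halley | 0.3333 | 0.3333 | 2.096 |
| Super-Halley (B0) | 0.2500 | 0.2902 | 1.861 |
| B1 | 0.2188 | 0.2849 | 1.834 |
| B2 | 0.1948 | 0.2831 | 1.824 |
| B3 | 0.1758 | 0.2824 | 1.821 |
| Euler ($p=\infty$) | 0 | 0.2820 | 1.819 |

For the first three methods, the maximum in (5) is at $L=1/2$, and the quadratic predicts the worst case correctly. For the others it is attained inside the interval. Their ratio on the quadratic keeps falling, while their worst-case rate hardly changes.

## VI. Conclusion

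We have determined the worst-case rate of every member of the super-Halley family on the class where the hypotheses of [5] hold for all $p$. The rates decrease to $0.28197\ldots$, which is optimal among deterministic methods that never cross the root. The super-Halley method is asymptotically within 2.4% of the optimal number of steps for such methods. Under $k-2$ further sign conditions, the optimal rate becomes $r_k\sim1/k$ and is attained by the Taylor method of degree $k$. For deterministic methods that may cross the root, the optimal rate on $\mathcal C_2$ lies between $1/5$ and $0.28197\ldots$, and we have not determined its exact value.
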